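\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfF}{\mathbf{F}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfd}{\mathbf{d}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfr}{\mathbf{r}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
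\newcommand{\calY}{\mathcal{Y}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Sparsity versus Recovery Threshold in Coded Matrix Computations with a Split or Private Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded matrix-vector multiplication preserves the sparsity of the matrix when each worker node combines only a few of its $k$ submatrices. Das, Ramamoorthy, Love and Brinton gave a counting bound on this number, the weight, and met it at the optimal recovery threshold. Their scheme sends the whole vector to every node in the clear. We show that this is essential among linear schemes with one product per node. When each of $n$ nodes receives a $1/p$ fraction of the vector, we determine the minimum average weight over the reals exactly, for every block partition, every number $s\ge2$ of stragglers and every feasible $n$. At the optimal threshold each submatrix must be used at $s+p$ nodes or more, instead of $s+1$. The counting bound on the average weight is reached only when there are enough nodes to treat the $p$ parts separately. When the vector is not split but must be hidden from $T\ge2$ colluding nodes, the least maximum weight at the optimal threshold, over large prime fields, is exactly $\lceil k(k+s+T)/n\rceil$, which exceeds $k/2$. In this private setting we also determine the minimum average weight within a factor of two for $n=2k+s+c(T-1)$, where $c$ is any divisor of $k$.
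\end{abstract}

\section{Introduction}
\label{sec:intro}
Large matrix products are commonly divided among many worker nodes, and a few slow or failed nodes, called stragglers, can then delay the whole job. Coding avoids the wait \cite{lee}. To compute $\bfA^T\bfx$, a central node cuts $\bfA$ into $k$ block-columns and gives each of $n$ nodes a linear combination of them, together with $\bfx$. With an MDS code any $k$ results suffice, so $s=n-k$ stragglers are tolerated.

If $\bfA$ is sparse, the work of a node grows with its \emph{weight}, the number of submatrices in its combination. Das, Ramamoorthy, Love and Brinton \cite{das} observed that every submatrix must be used at $s+1$ nodes or more, so the weight is at least
\begin{equation}
\label{eq:count}
k(s+1)/n .
\end{equation}
For $k\ge s$ they attained the ceiling of \eqref{eq:count} with only $n=k+s$ nodes. Generator matrices of this kind were also studied in \cite{dau,halbawi}, and the approach was extended in \cite{das2} to products of two matrices that are both cut into block-columns. The conclusion of \cite{das} is that the least weight and the optimal recovery threshold can be had together.

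That scheme gives every node all of $\bfx$, unmasked. There are two standard reasons not to do so. The first is that $\bfx$, or a matrix in its place, may be too large. One then also cuts the inner dimension into $p$ parts. MatDot codes \cite{matdot} and entangled polynomial codes \cite{yu} do this with recovery threshold $k+p-1$, where $k$ is the total number of submatrices of $\bfA$, and this is optimal among linear codes \cite[Thm.~2]{yu}. Their encodings are dense. Coding the $p$ parts separately, as in the short-MDS scheme \cite{shortdot}, permits low weight but takes $k+ps$ nodes. Son and Ramamoorthy \cite{son} combined entangled polynomial codes with gradient coding to lower the weight at the cost of a higher threshold. To our knowledge, no bound beyond \eqref{eq:count} was known, so it was not known whether that cost is necessary.

The second reason is that $\bfx$ may be confidential. The works \cite{das,bitar} consider hiding the sparse matrix itself, where the masks fill in its zeros. Hiding a dense vector \cite[App.~A]{prac} seems harmless by comparison, since no mask is added to $\bfA$. The converse bounds for linear secure matrix multiplication in \cite{makkonen,tables} count nodes and do not address the weight.

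In this work we show that in both settings low weight and the optimal threshold are in conflict. We first fix the class of linear schemes (Sec.~\ref{sec:form}) and prove one inequality that covers both settings (Sec.~\ref{sec:lower}). For a split vector and $s\ge2$, it implies that the average weight $\bar\omega$ satisfies
\begin{equation}
\label{eq:hyper}
(n-k-p)\,(n\bar\omega-ks)\;\ge\;kp\,(s-1).
\end{equation}
Next we give real schemes that meet the integer form of this bound for all feasible parameters (Sec.~\ref{sec:approach}). We also treat the maximum weight, and products of two sparse matrices, under divisibility conditions. We then turn to a private vector (Sec.~\ref{sec:private}). With the fewest possible nodes, weight $\lceil s/2\rceil+1$ suffices over large prime fields if nodes do not collude, whereas two colluding nodes force weight above $k/2$. Finally, we evaluate the bounds for some concrete systems (Sec.~\ref{sec:num}).

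\section{Problem Formulation}
\label{sec:form}
Let $\bfA\in\F^{t\times r}$ and $\bfx\in\F^t$, where $\F$ is a field, and write $[n]=\{1,\dots,n\}$. We partition $\bfA$ into $k=pm$ equal submatrices $\bfA_{il}$, with $i\in[p]$ and $l\in[m]$, and $\bfx$ into $p$ equal parts $\bfx_1,\dots,\bfx_p$. The central node needs
\[
\bfv_l=\sum_{i=1}^p\bfA_{il}^T\bfx_i,\qquad l\in[m].
\]
When $\F$ is finite, it may draw any number $R\ge0$ of independent uniform masks $\bfx_{p+1},\dots,\bfx_{p+R}$. Node $w\in[n]$ receives
\[
\tilde\bfA_w=\sum_{i,l}a_{il}(w)\bfA_{il},\qquad
\tilde\bfx_w=\sum_{j=1}^{p+R}b_j(w)\bfx_j,
\]
and returns $\tilde\bfA_w^T\tilde\bfx_w$. The scalar coefficients do not depend on the data.

A scheme is \emph{resilient to $s$ stragglers} if, for every set $S$ of at most $s$ nodes, each $\bfv_l$ is a fixed linear combination of the results of the nodes outside $S$. This must hold for all inputs and masks. In particular, the decoder has no precomputed products of $\bfA$ with the masks. A scheme is \emph{$T$-private} if the joint distribution of any $T$ of the vectors $\tilde\bfx_w$ does not depend on $\bfx$. The matrix is not hidden, and $T=0$ means that no privacy is required.

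Without masks, these are the linear codes of \cite{yu}. The case $p=1$ is the setting of \cite{das}, and $m=1$ is the MatDot partition. Nothing below changes if $\bfx$ is replaced by a matrix $\bfB$ cut into $p$ block-rows.

\begin{definition}
The \emph{weight} of node $w$ is the number of pairs $(i,l)$ with $a_{il}(w)\ne0$. We write $\bar\omega$ for the average and $\omega$ for the maximum of the $n$ weights. The \emph{multiplicity} $\nu_{il}$ is the number of nodes $w$ with $a_{il}(w)\ne0$.
\end{definition}

Thus $n\bar\omega=\sum_{i,l}\nu_{il}$ and $\omega\ge\lceil\bar\omega\rceil$. For the homogeneous schemes of \cite{das}, both $\bar\omega$ and $\omega$ equal the weight defined there.

\section{Lower Bounds on the Weight}
\label{sec:lower}
The results of this section hold over every field. We begin by rewriting a scheme so that stragglers and colluding nodes play symmetric roles. Call a family of vectors \emph{$s$-separated} from a subspace $\calY$ if no nonzero vector of $\calY$ is a linear combination of at most $s$ of its members.

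Consider a $T$-private scheme that is resilient to $s$ stragglers. Put $\bfb_w=(b_j(w))_j\in\F^{p+R}$, and let $\calX$ be spanned by the first $p$ unit vectors $\bfe_1,\dots,\bfe_p$. The family $(\bfb_w)$ is $T$-separated from $\calX$, since otherwise $T$ nodes could cancel the masks and compute a nonzero linear function of $\bfx$.

Next, let $\bfd_w$ be the vector, indexed by the pairs $(S,l)$, whose $(S,l)$ entry is the coefficient of node $w$ when $\bfv_l$ is decoded with straggler set $S$. This entry is zero if $w\in S$. Let $\bfy_l$ be the indicator vector of the pairs with second component $l$, and let $\calY=\spn\{\bfy_1,\dots,\bfy_m\}$. A combination of the $\bfd_w$ with $w\in S$ vanishes at $(S,1),\dots,(S,m)$, and the only such vector in $\calY$ is zero. So $(\bfd_w)$ is $s$-separated from $\calY$. Comparing the coefficients of $\bfA_{il}^T\bfx_j$ in the decoding equations gives
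\begin{equation}
\label{eq:tensor}
\sum_{w=1}^n a_{il}(w)\,\bfb_w\otimes\bfd_w=\bfe_i\otimes\bfy_l
\quad\text{for all } i,l.
\end{equation}
We use only \eqref{eq:tensor} and the two separation properties. A bar over $\bfd_w$ denotes its class modulo $\calY$.

\begin{lemma}
\label{lem:sep}
Let a family be $s$-separated from $\calY$, and let some of its members span a space $\calU$ with $\calU\cap\calY\ne0$. Then $\dim\calU-\dim(\calU\cap\calY)\ge s$.
\end{lemma}
\begin{proof}
Suppose that this difference is $\sigma<s$. Choose $\sigma$ of the spanning members that form a basis of $\calU$ modulo $\calY$. Any other spanning member differs from a combination of these by a vector of $\calY$. That vector is a combination of at most $\sigma+1\le s$ members, so it is zero. Hence $\dim\calU=\sigma$, and $\calU\cap\calY=0$, a contradiction.
\end{proof}

The next lemma gives the cost of a single identity in \eqref{eq:tensor}. It is a relative of the Kneser-type inequalities for products of codes \cite{mz} and for product tensors \cite{lp}, but it has a short direct proof.

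\begin{lemma}
\label{lem:step}
Let $s\ge1$, and let $(\bfd_w)_{w\in\calN}$ be nonzero vectors that are $s$-separated from $\calY$. Let $(\bfb_w)_{w\in\calN}$ be any vectors, of rank $\rho$. Suppose that
$\sum_{w\in\calN}a_w\bfb_w\otimes\bfd_w=\bfe\otimes\bfy$
with $\bfe\ne0$ and $0\ne\bfy\in\calY$. Then the tensors $\bfb_w\otimes\bar\bfd_w$, $w\in\calN$, have rank at least $\rho+s-1$ as a family of vectors, and $|\calN|\ge\rho+s$.
\end{lemma}
\begin{proof}
Call $(\alpha_w)$ a \emph{relation} if $\sum\alpha_w\bfb_w\otimes\bar\bfd_w=0$. Call a relation \emph{useful} if $\sum\alpha_w\bfb_w\otimes\bfd_w\ne0$. By assumption $(a_w)$ is a useful relation. Choose a useful relation $\alpha$ with minimal support $\calM$.

Every nonzero relation supported in $\calM$ is useful. Otherwise, subtracting a multiple of it from $\alpha$ would give a useful relation with smaller support. By minimality, all nonzero relations supported in $\calM$ therefore have support exactly $\calM$, so they are proportional. Hence the tensors $\bfb_w\otimes\bar\bfd_w$, $w\in\calM$, span a space of dimension $|\calM|-1$.

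Let $B$ and $D$ be the matrices with columns $\bfb_w$ and $\bar\bfd_w$, $w\in\calM$, and let $\rho'$ and $\sigma$ be their ranks. We have $B\,\mathrm{diag}(\alpha)D^T=0$ with $\mathrm{diag}(\alpha)$ invertible, so $\rho'+\sigma\le|\calM|$. Since $\alpha$ is useful, reduction modulo $\calY$ is not injective on $\spn\{\bfd_w:w\in\calM\}$. Lemma~\ref{lem:sep} then gives $\sigma\ge s$. Thus $|\calM|-1\ge\rho'+s-1$.

Now add $\rho-\rho'$ indices whose vectors $\bfb_w$ are independent modulo the column space of $B$. Every $\bar\bfd_w$ is nonzero, because $\bfd_w\ne0$ and $s\ge1$. So each added tensor raises the dimension by one, and we reach $\rho+s-1$. Finally, the tensors indexed by $\calN$ satisfy a nonzero relation, so $|\calN|\ge\rho+s$.
\end{proof}

We can now state the main inequality. It says that every scheme pays, in nodes and in multiplicities, as if it had divided the block-rows into groups and protected each group separately. The proof collects small supports greedily, in the manner of the bound for locally recoverable codes \cite{gopalan}.

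\begin{proposition}
\label{prop:main}
Consider a $T$-private scheme resilient to $s\ge1$ stragglers. Put $\nu_i=\min_l\nu_{il}$, and order the block-rows so that $\nu_1\le\dots\le\nu_p$. Then $[p]$ has a partition into consecutive nonempty intervals $G_1,\dots,G_J$ such that
\begin{align}
n&\ge k+p+T+J(s-1), \label{eq:nodes}\\
\nu_i&\ge|G_j|+s\quad\text{for } i\in G_j, \label{eq:mult}\\
\nu_1&\ge|G_1|+s+T. \label{eq:first}
\end{align}
If $T\ge1$ and $s\ge0$, the same statement holds for the block-columns, with $p$ replaced by $m$ and with $s$ and $T$ exchanged.
\end{proposition}
\begin{proof}
Discard the nodes with $\bfd_w=0$, which does not affect \eqref{eq:tensor}. For each $i$, fix an $l$ attaining $\nu_i$, and let $\calN_i$ be the set of remaining nodes with $a_{il}(w)\ne0$. Then $|\calN_i|\le\nu_i$.

Start with $\calU_0=0$. As long as $\calX\not\subseteq\calU_{j-1}$, let $i_j$ be the least $i$ with $\bfe_i\notin\calU_{j-1}$, and set
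\[
\calU_j=\calU_{j-1}+\spn\{\bfb_w:w\in\calN_{i_j}\}.
\]
By \eqref{eq:tensor} we have $\bfe_{i_j}\in\calU_j$, so the process stops, say after $J$ steps. Put $\rho_j=\dim\calU_j-\dim\calU_{j-1}$. Put $\tau_0=0$ and $\tau_j=\dim\calU_j-T$ for $j\ge1$. Since $\bfe_1\in\calU_1$, Lemma~\ref{lem:sep} applied to $(\bfb_w)$ and $\calX$ gives $\dim(\calU_j\cap\calX)\le\tau_j$. Therefore
\begin{equation}
\label{eq:tau}
\tau_1\ge1,\qquad i_j\le\tau_{j-1}+1,\qquad \tau_J\ge p .
\end{equation}

Let $\calL_j$ be spanned by the tensors $\bfb_w\otimes\bar\bfd_w$ with $w\in\calN_{i_1}\cup\dots\cup\calN_{i_j}$, and let $\calL_0=0$. Reduce the first tensor factor modulo $\calU_{j-1}$. This sends $\calL_{j-1}$ to zero, keeps $\bfe_{i_j}$ nonzero, and leaves the vectors $\bfb_w$, $w\in\calN_{i_j}$, with rank $\rho_j$. Lemma~\ref{lem:step}, applied to the reduced identity \eqref{eq:tensor}, gives
\begin{equation}
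\label{eq:inc}
\dim\calL_j-\dim\calL_{j-1}\ge\rho_j+s-1,\qquad \nu_{i_j}\ge\rho_j+s .
\end{equation}
Summing over $j$ and using \eqref{eq:tau}, we get
\[
\dim\calL_J\ge\dim\calU_J+J(s-1)\ge p+T+J(s-1).
\]
The span of all the tensors $\bfb_w\otimes\bfd_w$ has dimension at most $n$. By \eqref{eq:tensor} it contains $\calX\otimes\calY$, which has dimension $k$. Reducing the second factor modulo $\calY$ sends $\calX\otimes\calY$ to zero, while the image of the span contains $\calL_J$. Hence $n\ge k+\dim\calL_J$, which proves \eqref{eq:nodes}.

Let $G_j=\{i\in[p]:\tau_{j-1}<i\le\tau_j\}$. The $\tau_j$ increase, so by \eqref{eq:tau} these sets partition $[p]$. We have $|G_j|\le\rho_j$ and $1\le|G_1|\le\rho_1-T$. Every $i\in G_j$ satisfies $i\ge i_j$, so $\nu_i\ge\nu_{i_j}\ge\rho_j+s$ by \eqref{eq:inc}. This gives \eqref{eq:mult} and \eqref{eq:first}. Dropping empty intervals only decreases $J$.

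The last assertion follows by exchanging the two tensor factors in \eqref{eq:tensor}.
\end{proof}

Let $Q(p,c)$ be the least sum of squares of $c$ nonnegative integers with sum $p$. It is attained by integers that differ by at most one. Also $Q(p,c)\ge p^2/c$, with equality when $c$ divides $p$.

\begin{corollary}
\label{cor:lower}
Consider a scheme resilient to $s$ stragglers.

(i) If $s\ge2$, then $n\ge k+p+s-1$ and
\begin{equation}
\label{eq:split}
n\bar\omega\ge ks+m\,Q(p,c),
\end{equation}
where
\begin{equation}
\label{eq:c}
c=\min\Bigl\{p,\Bigl\lfloor\frac{n-k-p}{s-1}\Bigr\rfloor\Bigr\}.
\end{equation}
If $c=1$, every multiplicity is at least $s+p$.

(ii) Suppose that $p=1$ and that the scheme is $T$-private with $T\ge1$. Then $n\ge2k+s+T-1$, and every multiplicity is at least $s+T+1$. If $T\ge2$ and $c=\lfloor(n-2k-s)/(T-1)\rfloor$, then
\begin{equation}
\label{eq:priv}
n\bar\omega\ge k\Bigl(T+\max\Bigl\{s+1,\frac{k+s}{c}\Bigr\}\Bigr).
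\end{equation}
\end{corollary}
\begin{proof}
\textbf{Part (i):} Apply Prop.~\ref{prop:main} with $T=0$. By \eqref{eq:nodes} we have $1\le J\le c$, and by \eqref{eq:mult},
\[
n\bar\omega\ge m\sum_i\nu_i\ge m\sum_j|G_j|(|G_j|+s)\ge ks+mQ(p,c).
\]
If $c=1$, then $G_1=[p]$.

\textbf{Part (ii):} Apply the column form of Prop.~\ref{prop:main}, with $m=k$. It gives $n\ge2k+s+J(T-1)$ with $J\ge1$. Let $h_1\le\dots\le h_k$ be the multiplicities minus $T$, and let $\bar h$ be their mean. Then $h_1\ge|G_1|+s\ge s+1$, and $h_l\ge|G_j|$ for $l\in G_j$. So $s/h_1+\sum_{l\in G_1}1/h_l\le1$, and $\sum_{l\in G_j}1/h_l\le1$ for $j\ge2$. For $T\ge2$ it follows that
\[
c\ge J\ge\frac{s}{h_1}+\sum_{l=1}^k\frac1{h_l}\ge\frac{s+k}{\bar h},
\]
by convexity and $h_1\le\bar h$. Since $n\bar\omega=k(T+\bar h)$, we obtain \eqref{eq:priv}.
\end{proof}

Inequality \eqref{eq:hyper} follows from \eqref{eq:split}, \eqref{eq:c} and $mQ(p,c)\ge kp/c$. For $p=1$, \eqref{eq:split} is the counting bound \eqref{eq:count}.

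\begin{example}
\label{ex:toy}
Let $p=k=4$ and $s=3$. A MatDot code uses $n=10$ nodes, and \eqref{eq:count} would allow weight $2$. For $n=10$ and $n=11$, however, we have $c=1$ and $n\bar\omega\ge28$. Hence maximum weight $2$ needs at least $12$ nodes. Theorem~\ref{thm:split} below gives weight $3$ with $10$ nodes and weight $2$ with $12$ nodes.
\end{example}

\begin{remark}
Cutting the inner dimension more finely does not evade \eqref{eq:hyper}. Suppose that $\bfA$ is cut into $p\ell\times m$ submatrices and that each node receives $\ell$ coded pairs, so that its storage is unchanged. It may return the $\ell$ products or a linear combination of them. Regard each pair as a node. This gives a scheme with parameters $n\ell$, $k\ell$ and $p\ell$ that is resilient to $s$ stragglers. Both sides of \eqref{eq:hyper} scale by $\ell^2$, so \eqref{eq:hyper} holds with $\bar\omega$ the average weight of a pair.
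\end{remark}

\section{Proposed Schemes}
\label{sec:approach}
Our scheme for a split vector is given in Alg.~\ref{alg:split}. It divides the block-rows into $c$ groups and gives each group its own nodes. Lowering the weight by such a division is not new \cite{shortdot,son}. Within a group we use an entangled polynomial code \cite{yu} in different bases; the original code has $\varphi=z^u$ and monomial bases. Lagrange bases appear in systematic MatDot codes \cite{matdot}, and evaluation on the level sets of a polynomial is the device of \cite{tamo}. What has to be checked is that the bases can be chosen to meet \eqref{eq:split} exactly.

Let $\varphi$ be a polynomial of degree $u\ge1$. The polynomials $z^e\varphi^d$, with $0\le e<u$ and $d\ge0$, have each degree exactly once. So every polynomial $P$ can be written uniquely as $\sum_{e<u}z^eP_e(\varphi(z))$. Define the linear map $\Lambda_\varphi(P)=P_{u-1}$. Then
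\begin{equation}
\label{eq:module}
\Lambda_\varphi\bigl(P\cdot(h\circ\varphi)\bigr)=\Lambda_\varphi(P)\,h
\end{equation}
for every polynomial $h$, and $\Lambda_\varphi(P)$ is a constant if $\deg P\le2u-2$. Thus $(f,g)\mapsto\Lambda_\varphi(fg)$ is a bilinear form on the polynomials of degree less than $u$. It is nondegenerate, because a polynomial of degree $d$ has nonzero pairing with $z^{u-1-d}$. Every basis $f_1,\dots,f_u$ therefore has a \emph{dual basis} $g_1,\dots,g_u$, with $\Lambda_\varphi(f_ig_j)=\delta_{ij}$.

\begin{algorithm}[t]
\caption{Multiplication with a split vector}
\label{alg:split}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{$\bfA$, $\bfx$, partition $p\times m$, number $s$ of stragglers, number $c\le p$ of groups.}
Divide the block-rows into $c$ groups whose sizes differ by at most one\;
\ForEach{group, with block-rows renamed $1,\dots,u$}{
Take $N=um+u+s-1$ new nodes, with distinct points $z_w$\;
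Choose $\varphi$ of degree $u$, and bases $(f_i)$ and $(h_l)$ of the polynomials of degree less than $u$ and less than $m$\;
Let $(g_i)$ be the dual basis of $(f_i)$\;
Send $\sum_{i,l}f_i(z_w)h_l(\varphi(z_w))\bfA_{il}$ and $\sum_ig_i(z_w)\bfx_i$ to node $w$\;
}
\Output{$\bfA^T\bfx$, from any $N-s$ results of each group.}
\end{algorithm}

\subsection{Straggler Resilience and Optimal Weight}

\begin{lemma}
\label{lem:decode}
For any choice of points, bases and $\varphi$, Alg.~\ref{alg:split} uses $k+p+c(s-1)$ nodes and is resilient to $s$ stragglers.
\end{lemma}
\begin{proof}
The number of nodes is the sum of $N$ over the groups. The results of a group are values of
\[
P(z)=\sum_{i,j,l}\bfA_{il}^T\bfx_j\,f_i(z)g_j(z)h_l(\varphi(z)).
\]
Its degree is at most $um+u-2=N-s-1$, so any $N-s$ results determine $P$ linearly. By \eqref{eq:module},
$\Lambda_\varphi(P)=\sum_l\bigl(\sum_i\bfA_{il}^T\bfx_i\bigr)h_l$.
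Since $(h_l)$ is a basis, this yields the contribution of the group to each $\bfv_l$. The central node adds these contributions.
\end{proof}

To spread the weight evenly, we use the balanced Reed--Solomon bases of Halbawi, Liu and Hassibi \cite{halbawi}. The Appendix proves the form that we need.

\begin{claim}
\label{clm:balanced}
For $1\le u\le N$ there is a nonzero polynomial $\Delta\in\mathbb Z[z_1,\dots,z_N]$ with the following property. At any distinct points $z_1,\dots,z_N\in\F$ where $\Delta\ne0$, the polynomials of degree less than $u$ have a basis such that each member is nonzero at exactly $N-u+1$ points, and at most $\lceil u(N-u+1)/N\rceil$ members are nonzero at any one point.
\end{claim}

\begin{theorem}
\label{thm:split}
Let $\F=\mathbb R$, $s\ge2$ and $n\ge k+p+s-1$, and define $c$ by \eqref{eq:c}. Consider all schemes with $n$ nodes that are resilient to $s$ stragglers.

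(i) The minimum average weight is
\[
\omega^*=\frac{ks+m\,Q(p,c)}{n}.
\]

(ii) Suppose that $c$ divides $p$ and $n=k+p+c(s-1)$, so that $\omega^*=k(s+p/c)/n$. If $m=1$ or $c=p$, the least maximum weight is $\lceil\omega^*\rceil$. For any $m$ it lies between $\omega^*$ and $4\omega^*$.
\end{theorem}
\begin{proof}
The lower bounds are Corollary~\ref{cor:lower}(i). For the upper bounds we use Alg.~\ref{alg:split} and leave any remaining nodes idle. In a group of size $u$, take $\varphi$ with $u$ distinct real roots. Then $\varphi-\lambda$ has $u$ distinct real roots for every $\lambda$ in some open interval $I$ around $0$.

\textbf{Part (i):} Choose distinct nonzero $\lambda_1,\dots,\lambda_m\in I$. As points, take the roots of $\varphi$, the roots of each $\varphi-\lambda_l$, and $s-1$ other reals. Let $(f_i)$ be the Lagrange basis on the roots of $\varphi$, and $(h_l)$ the Lagrange basis on $\lambda_1,\dots,\lambda_m$. Then $f_i\cdot(h_l\circ\varphi)$ vanishes at $(u-1)+u(m-1)=um-1$ of the $N$ points. So each of the $um$ submatrices of the group has multiplicity at most $u+s$. Summing over the groups gives $ks+mQ(p,c)$.

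\textbf{Part (ii):} All groups have size $u=p/c$, and $\omega^*=um(u+s)/N$. If $m=1$, take the points and $(f_i)$ from Claim~\ref{clm:balanced}. Since $N-u+1=u+s$, every weight is at most $\lceil\omega^*\rceil$.

For general $m$, let $M=\lceil N/u\rceil$. A nonzero polynomial cannot vanish on an open set, so Claim~\ref{clm:balanced} provides distinct $\lambda_1,\dots,\lambda_M\in I$ and a basis $(h_l)$ balanced on them. As points, take any $N$ roots of the polynomials $\varphi-\lambda_1,\dots,\varphi-\lambda_M$. For any $(f_i)$,
\[
\omega\le u\Bigl\lceil\frac{m(M-m+1)}{M}\Bigr\rceil\le u\min\{m,M-m+1\}.
\]
If $c=p$, then $u=1$ and the middle expression equals $\lceil\omega^*\rceil$. In general, put $\beta=(u+s)/u>1$. Then $N<u(m+\beta)$, so $M-m+1\le\beta+2$ and $\omega^*\ge um\beta/(m+\beta)$. Hence
\[
\frac{\omega}{\omega^*}\le\min\{m,\beta+2\}\Bigl(\frac1m+\frac1\beta\Bigr)\le1+\frac{\beta+2}{\beta}<4. \qedhere
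\]
\end{proof}

\begin{remark}
We have $Q(p,c)=p$ only for $c=p$. So for $s\ge2$ the average weight can equal \eqref{eq:count} if and only if $n\ge k+ps$, which is the cost of coding the $p$ block-rows separately. At the other end, with $m=1$ and the optimal threshold $n-s=2k-1$, the least maximum weight is
\[
\Bigl\lceil\frac{k(k+s)}{2k+s-1}\Bigr\rceil>\frac k2 .
\]
Thus no scheme in our class with $n=2k+s-1$ halves the weight of a dense MatDot code. The assumption $s\ge2$ matters, since for $s=1$ separate coding already has the optimal threshold.
\end{remark}

\subsection{Two Sparse Input Matrices}
Now let $m=1$ and replace $\bfx$ by a sparse matrix $\bfB$. By transposition, Corollary~\ref{cor:lower}(i) also bounds the weights used for $\bfB$. The dual of a balanced basis need not be sparse, so we construct a basis that is its own dual up to scaling.

\begin{theorem}
\label{thm:two}
Let $\F=\mathbb R$, $m=1$, $s\ge2$, $p=cu$ and $n=2p+c(s-1)$. Let $\gamma\ge s-1$ be an even divisor of $u$. There is a scheme resilient to $s$ stragglers whose maximum weight is at most $(u+\gamma)/2$ for both $\bfA$ and $\bfB$. Every such resilient scheme has maximum weight at least $u/2+1$ for each input. In particular, for $s\in\{2,3\}$ and even $u$, both minima equal $u/2+1$ and are attained together.
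\end{theorem}
\begin{proof}
The lower bound holds because $\omega^*=u(u+s)/(2u+s-1)>u/2$ and $u$ is even.

For the construction, first note that the Lagrange basis on the roots of $\varphi-\lambda$, if they are distinct, is orthogonal for $\Lambda_\varphi$. Indeed, the product of two different members is $(\varphi-\lambda)P$ with $\deg P\le\deg\varphi-2$, and \eqref{eq:module} applies. By nondegeneracy, each member has nonzero pairing with itself.

Take $\chi$ of degree $\gamma$ with distinct real roots, and $\varepsilon>0$ such that $\chi-\theta$ has $\gamma$ distinct real roots for $0<\theta<\varepsilon$. Take $\psi$ of degree $v=u/\gamma$, and $\lambda\ne0$, such that the root sets $\Theta_0$ of $\psi$ and $\Theta_1$ of $\psi-\lambda$ each consist of $v$ points of $(0,\varepsilon)$. Each of the $c$ groups uses the $2u$ points where $\chi\in\Theta_0\cup\Theta_1$, together with $s-1$ roots of $\chi$.

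Let $(P_a)_{a\in[\gamma]}$ be the Lagrange basis on the roots of $\chi$, and $(H_{e,b})_{b\in[v]}$ the Lagrange basis on $\Theta_e$. Define $u$ polynomials of degree $u-1$ by
\[
f_{a,b}=P_a\cdot(H_{e,b}\circ\chi),\qquad e=a\bmod2 .
\]
By \eqref{eq:module}, $\Lambda_\chi(f_{a,b}f_{a',b'})$ is zero for $a\ne a'$, and is a nonzero multiple of $H_{e,b}H_{e,b'}$ for $a=a'$. Hence $\Lambda_\psi\Lambda_\chi(f_{a,b}f_{a',b'})$ is a constant, which is nonzero exactly when $(a,b)=(a',b')$. Encode $\bfA$ with the $f_{a,b}$, and encode $\bfB$ with the $f_{a,b}$ divided by these nonzero constants. Any $2u-1$ results determine the product polynomial, and $\Lambda_\psi\Lambda_\chi$ maps it to the group's part of $\bfA^T\bfB$.

At a point with $\chi\in\Theta_e$, each $a\equiv e\pmod 2$ contributes at most one nonzero coefficient, and each other $a$ at most $v$. The weight there is at most $\gamma/2+v\gamma/2=(u+\gamma)/2$. At a root of $\chi$ only one $a$ contributes, so the weight is at most $v\le u/2$.
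\end{proof}

\subsection{Multiplication with a Private Vector}
\label{sec:private}
We return to the partition of \cite{das}, with $p=1$ and $k$ block-columns, and require $T$-privacy. Alg.~\ref{alg:priv} separates $\bfx$ from its masks by a gap in the exponents, as is usual for secure polynomial codes \cite{gasp}. Using $c$ disjoint groups of nodes would pay for the $s$ stragglers $c$ times, whereas Corollary~\ref{cor:lower}(ii) charges for them once. We therefore let consecutive groups share $s$ nodes, and scale the encodings so that all groups satisfy the same $s$ parity checks.

\begin{algorithm}[t]
\caption{Multiplication with a private vector}
\label{alg:priv}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{$\bfA$, $\bfx$, $s\ge0$, $T\ge1$, $k=cu$.}
Set $N=2u+s+T-1$ and $n=c(N-s)+s$\;
Name the block-columns $\bfA^{(j)}_i$, $j\in[c]$, $i\in[u]$\;
Set $\calV_j=(j-1)(N-s)+[N]$ for $j\in[c]$\;
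Choose distinct $z_1,\dots,z_n$ and, on each $\calV_j$, a basis $(f^{(j)}_i)_{i\in[u]}$ as in Claim~\ref{clm:balanced}\;
Set $\bfF_j(z)=\sum_if^{(j)}_i(z)\bfA^{(j)}_i$\;
Set $\mu_{jw}=\prod_{w'\in\calV_j\setminus\{w\}}(z_w-z_{w'})^{-1}$ for $w\in\calV_j$\;
Draw masks $\bfr_0,\dots,\bfr_{T-1}$ and set $\bfx(z)=z^{u+T-1}\bfx+\sum_{e<T}z^e\bfr_e$\;
Send $\sum_{j:\,w\in\calV_j}\mu_{jw}\bfF_j(z_w)$ and $\bfx(z_w)$ to node $w$\;
\Output{$\bfA^T\bfx$, from any $n-s$ results.}
\end{algorithm}

\begin{theorem}
\label{thm:priv}
Let $p=1$, $s\ge0$ and $T\ge1$. Let $c$ divide $k$, and let $n=2k+s+c(T-1)$. Over every sufficiently large prime field, Alg.~\ref{alg:priv} is $T$-private, is resilient to $s$ stragglers, and has
\[
\bar\omega=\frac kn\Bigl(s+T+\frac kc\Bigr).
\]
If $T\ge2$, the following also hold among all $T$-private schemes with $n$ nodes that are resilient to $s$ stragglers.

(i) This average weight is less than twice the minimum. It equals the minimum if $c=1$, $c=k$ or $s=0$.

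(ii) For $c=1$, which gives the least possible $n$, the least maximum weight is $\lceil k(k+s+T)/n\rceil>k/2$.
\end{theorem}
\begin{proof}
The points must be distinct and must avoid the zeros of $c$ nonzero integer polynomials. Integer points with these properties exist, and they keep them modulo every sufficiently large prime. At any $T$ nodes the coefficients of the masks form an invertible Vandermonde matrix. So the vectors received there are jointly uniform for every $\bfx$.

Put $\bfg_j(z)=\bfF_j(z)^T\bfx(z)$, which has degree at most $2u+T-2=N-s-1$. Node $w$ returns $\mathbf o_w=\sum_{j:\,w\in\calV_j}\mu_{jw}\bfg_j(z_w)$. By Lagrange interpolation, $\sum_{w\in\calV_j}\mu_{jw}P(z_w)=0$ whenever $\deg P\le N-2$. Taking $P=z^e\bfg_j$ and summing over $j$ gives
\[
\sum_{w=1}^nz_w^e\,\mathbf o_w=0,\qquad 0\le e<s .
\]
These Vandermonde equations determine any $s$ missing results.

The first $N-s$ nodes of $\calV_j$ lie in no later group. Once $\bfg_1,\dots,\bfg_{j-1}$ are known and subtracted, these nodes give $N-s$ values of $\bfg_j$, which determine it. The terms of $\bfg_j$ that involve masks have degree at most $u+T-2$. So the higher coefficients of $\bfg_j$ are those of $\bfF_j(z)^T\bfx$. Expanding this polynomial in the basis $(f_i^{(j)})$ gives the $u$ products of group $j$. All these steps are linear.

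By Claim~\ref{clm:balanced}, every multiplicity is $N-u+1=u+s+T$, which gives $\bar\omega$. For $T\ge2$, \eqref{eq:priv} shows that the mean multiplicity of any scheme is at least $T+\max\{s+1,u+s/c\}$. This is more than half of $u+s+T$, and equals it if $c=1$, $c=k$ or $s=0$. This proves (i). For $c=1$ we have $u=k$ and $N=n$, so Claim~\ref{clm:balanced} gives $\omega\le\lceil\bar\omega\rceil$. Together with (i), this proves (ii).
\end{proof}

\begin{remark}
\label{rem:one}
For $T=1$ we may take $c=k$ at no cost in nodes. Then $n=2k+s$ and every multiplicity is $s+2$, and both are optimal by Corollary~\ref{cor:lower}(ii). The sets $\calV_j$ are intervals of length $s+2$ placed two apart, so $\omega\le\lceil s/2\rceil+1$ for every $k$. It is thus collusion that forces a dense encoding at the optimal threshold.
\end{remark}

\section{Numerical Comparison}
\label{sec:num}
The values in this section are computed from the formulas above; they are not timing measurements. If the entries of $\bfA$ are nonzero independently with probability $\eta$, and $\omega\eta$ is small, a node of weight $\omega$ handles about $\omega\eta\,tr/k$ nonzero entries \cite{das}. In that regime the weights compare the work per node.

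\textbf{Split vector:} Table~\ref{tab:split} lists the least maximum weight for the MatDot partition with $k=24$ and $s=5$. At the optimal threshold it is $14$, while the counting bound is $3$ and a dense code has weight $24$. Four extra nodes bring it down to $8$.

\begin{table}[t]
\caption{Maximum weight for $p=k=24$ and $s=5$}
\label{tab:split}
\centering
\begin{tabular}{lccccccc}
\toprule
Nodes $n$ & 52 & 56 & 60 & 64 & 72 & 96 & 144\\
Groups $c$ & 1 & 2 & 3 & 4 & 6 & 12 & 24\\
\midrule
Ceiling of \eqref{eq:count} & 3 & 3 & 3 & 3 & 2 & 2 & 1\\
Optimum (Thm.~\ref{thm:split}) & 14 & 8 & 6 & 5 & 3 & 2 & 1\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Private vector:} One system in \cite{das} has $k=25$ and $s=5$, and uses $30$ nodes of weight $5$. Hiding $\bfx$ from each single node requires $55$ nodes, and the least maximum weight is then $4$ by Remark~\ref{rem:one}. Hiding it from each pair requires $56$ nodes, and the least maximum weight is then $15$ by Theorem~\ref{thm:priv}.

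\section{Conclusion}
Among linear schemes with one product per node, the compatibility of minimum weight and optimal threshold found in \cite{das} depends on every node seeing the whole vector. For a split vector and $s\ge2$, we found the exact trade-off over the reals between the average weight and the number of nodes. For a vector hidden from colluding nodes, we found the exact weight at the optimal threshold over large prime fields, and it is more than half that of a dense code.

Some gaps remain. For $m>1$ the maximum weight in Theorem~\ref{thm:split}(ii) is in general known only within a factor of four. For $s>0$ and $1<c<k$, the average weight in Theorem~\ref{thm:priv} is known only within a factor of two. We also make no claim about the numerical stability of the real constructions, which rely on polynomial interpolation.

\appendix[Proof of Claim \ref{clm:balanced}]
For an integer $i$, let $\beta_i=\lfloor iN/u\rfloor$. For $0\le i<u$ define
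\[
f_i(z)=\prod_{e=1}^{u-1}(z-z_{\beta_i+e}),
\]
with indices modulo $N$. Let $\Delta$ be the determinant of the $u\times u$ coefficient matrix of these polynomials. They form a basis wherever $\Delta\ne0$.

At distinct points, $f_i$ is nonzero at exactly $L=N-u+1$ of them. More precisely, $f_i(z_w)\ne0$ if and only if $\beta_i$ is congruent to one of $w,\dots,w+L-1$ modulo $N$. Since $\beta_{i+u}=\beta_i+N$, the number of such $i\in\{0,\dots,u-1\}$ equals the number of integers $i$ with $w\le iN/u<w+L$. This is at most $\lceil uL/N\rceil$.

It remains to show that $\Delta$ is not the zero polynomial. Put $z_w=\zeta^w$, where $\zeta$ is a primitive complex $N$-th root of unity. Then $f_0$ vanishes at $\zeta,\dots,\zeta^{u-1}$. If it had at most $u-1$ nonzero coefficients, they would solve an invertible homogeneous Vandermonde system, which is impossible. So all $u$ coefficients of $f_0$ are nonzero. Each $f_i(z)$ is a nonzero multiple of $f_0(\zeta^{-\beta_i}z)$. Up to nonzero row and column factors, the coefficient matrix is therefore the Vandermonde matrix of the numbers $\zeta^{-\beta_i}$. These are distinct because $u\le N$, so $\Delta\ne0$ at this point. \hfill$\square$

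\end{document}
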